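# Nonconvex Constrained Optimization by Filtering without Branching: A Dichotomy for Conditions on Local Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiobjective counterparts help to find feasible solutions of nonconvex constrained problems, but branch-and-bound methods for them take exponential time in the number $n$ of variables in the worst case. We determine when this cost can be avoided, for every open condition on the function values and multipliers of locally efficient solutions that holds with a margin. Fix such a condition and a target, such as exact feasibility with a bound on the objective, that some problem satisfying the condition attains. There are only two cases. If all these problems attain the target, then one filter algorithm, which knows neither the condition nor the target, reaches it. Its number of local solves is independent of $n$ and, for a fixed number of criteria, polynomial in the ratio of function range to margin. Moreover, for given range and margin, a single penalty function has all its local minimizers in the target. Otherwise, reaching the target takes $2^{n-O(1)}$ local solves or evaluations, even for smooth problems that attain it, and deciding attainability is NP-hard. As applications, we obtain a sharp spectral threshold for constraint repair and an integrability criterion for analytic multiplier rules.

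## 1 Introduction and Motivation

Nonconvex constrained problems are treated by two kinds of methods. Local solvers can handle many variables but may stop at infeasible points. Branch-and-bound methods are global but are limited to few variables. We ask which knowledge about the local solutions of a problem makes branching unnecessary.

### 1.1 Multiobjective Counterparts and Filters

Consider the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g_k(x)\le 0,\ k=1,\dots,r, \tag{P}$$

on a box $X\subset\mathbb R^n$. Its multiobjective counterparts minimize $h=(f,g_1,\dots,g_r)$ or $h=(f,\max_k g_k)$ over $X$. Eichfelder, Klamroth and Niebling [1] combine the second counterpart with a branch and bound that maintains a *filter*, that is, a list of mutually nondominated outcomes. Their method finds feasible solutions where the classical $\alpha$BB method fails, and it reports the trade-off between objective and constraints.

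The filter lives in the low-dimensional image space, whereas the cost comes from branching in $X$. This raises the question of what the filter can achieve with a local solver alone, and whether any other method can achieve more.

### 1.2 Penalty Functions

The classical way to use a local solver is to minimize $\varphi\circ h$ for a nondecreasing function $\varphi$. Lagrangians, exact and quadratic penalties, and augmented Lagrangians all use a convex $\varphi$. Convexity is a real restriction.

*Example 1* Let $X=[0,6]$, and let $h=(f,g)$ interpolate the values

$$(0,-1),\ (1,4),\ (2,3),\ (4,4),\ (3,2),\ (4,1),\ (0,-1)$$

linearly at $x=0,\dots,6$. Let $\varphi$ be convex and nondecreasing. If $\varphi(3,2)\ge\varphi(2,3)$, then $\varphi$ does not decrease along the segment from $(3,2)$ to $(4,1)$, so the infeasible point $x=4$ is a local minimizer of $\varphi\circ h$. Otherwise the infeasible point $x=2$ is one. In contrast, $\min\{f+2g,\,2f+g\}$ increases strictly on $[0,3]$ and decreases strictly on $[3,6]$. Its only local minimizers are the two optimal solutions.

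Thus the failure of all standard penalty functions does not show that a class of problems is hard.

### 1.3 Related Literature

Feasible points and upper bounds in branch and bound are studied in [1, 5, 6, 14]. Without structural assumptions, exponentially many evaluations are necessary [9, 15]. Under structural assumptions, individual cases have been settled. The closest result is due to Fatkhullin, He, Lan and Wolf [2]. They solve hidden convex constrained problems globally, and they prove NP-hardness when the objective and the constraint are convexified by different transformations. For their class, their rates are much better than our general bound.

Klamroth and Tind [7] interpret relaxations of (P) as scalarizations of the counterpart, and Fletcher and Leyffer [3] introduced filters as a substitute for penalty functions. Qian, Yu and Zhou [12] prove advantages of Pareto optimization over a penalty method for two classes of Boolean problems.

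Several of our ingredients are known. Archives that no local move improves are the Pareto local optimum sets of [11]. Scalarized subproblems that share their solutions are the basis of MOEA/D [16]. Exponential scalarizations of nonconvex fronts are used in [8], and hiding a small well is the standard lower-bound device of [9]. The pattern that one algorithm is optimal for a whole family of problems, because its failures yield hard instances, is familiar from constraint satisfaction [13]. We know of no earlier classification of all conditions on the values and multipliers of local solutions.

### 1.4 Contribution

We show that an open condition of this kind, holding with a margin, is algorithmically useful exactly when it forces a solution to exist. In that case a filter finds a solution, and a penalty function without spurious local minimizers exists. In the other case every method needs exponential effort, provided the class contains a solvable problem at all.

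This dichotomy is stated in Section 2. Its main tool, developed in Section 3, turns a finite filter into a smooth problem without creating essentially new local solutions. Section 4 presents the algorithm and proves the dichotomy. Section 5 treats derivative evaluations, the dependence on the number of constraints, and conditions of higher order. Section 6 decides three concrete families of conditions, and Section 7 concludes.

Two restrictions should be kept in mind. The algorithm certifies global optimality only as far as the assumed condition does. Also, our conditions concern local minimizers or second-order points. If a condition restricts all saddle points as well, the positive results still apply, but we claim no hardness.

## 2 Definitions and Notations

A *problem* is a continuous map $h:X\to\mathbb R^m$, $m\ge2$, on a box $X$. This covers both counterparts of (P). Vector inequalities are componentwise, $e$ is the all-ones vector, $e_j$ is a unit vector, $\|\cdot\|$ is the maximum norm, and $\Delta=\{\lambda\in\mathbb R^m_+\mid e^T\lambda=1\}$.

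A *target* is a set $T\subseteq\mathbb R^m$ with $T-\mathbb R^m_+\subseteq T$. A *solution* is a point $x$ with $h(x)\in T$. For $T=\{y\mid y_1\le t,\ y_2,\dots,y_m\le0\}$, the solutions are the exactly feasible points of (P) with $f(x)\le t$.

### 2.1 Local Trade-offs and Landscape Conditions

**Definition 1** A *smooth penalty function* is a $C^\infty$ function $\varphi:\mathbb R^m\to\mathbb R$ with positive partial derivatives. We write $\nu_\varphi=\nabla\varphi/(e^T\nabla\varphi)\in\Delta$. A *penalty function* is the minimum of finitely many smooth ones. If $x$ is a local minimizer of $\varphi\circ h$ for a smooth penalty function $\varphi$, then $(h(x),\nu_\varphi(h(x)))$ is a *local trade-off* of $h$.

Such a point $x$ is locally efficient. For differentiable $h$, the vector $\nu_\varphi(h(x))$ is a normalized Lagrange multiplier at $x$.

**Definition 2** A *landscape condition* is a relatively open set $\Sigma\subseteq\mathbb R^m\times\Delta$. Let $\Sigma_\rho$ be the set of its points at distance at least $\rho$ from $(\mathbb R^m\times\Delta)\setminus\Sigma$. For a *margin* $\rho\in(0,1]$ and $M\ge1$, the class $\mathcal P(\Sigma,\rho,M)$ consists of all problems, in any number of variables, with $\|h\|\le M$ and with all local trade-offs in $\Sigma_\rho$.

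**Definition 3** A nonempty compact set $C\subset\mathbb R^m$ is a *$\Sigma$-front* if there is a $\rho>0$ such that $(y,\nu_\varphi(y))\in\Sigma_\rho$ whenever $y$ minimizes a smooth penalty function $\varphi$ over $C$.

The image $h(X)$ of every $h\in\mathcal P(\Sigma,\rho,M)$ is a $\Sigma$-front. If no $\Sigma$-front meets $T$, then none of these problems has a solution, and we disregard this case.

A *local solver* receives $\varphi$ and a starting point $x$. It returns some local minimizer $x'$ of $\varphi\circ h$ with $\varphi(h(x'))\le\varphi(h(x))$. An algorithm must succeed with every local solver. A *call* is one local solve or one evaluation of $h$. In the lower bounds we allow any continuous nondecreasing $\varphi$, and a call reveals the germs of $h$ at the points involved.

### 2.2 The Dichotomy

**Theorem 1** *Let $\Sigma$ be a landscape condition, and let $T$ be a target that is met by at least one $\Sigma$-front.*

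**(I)** *If every $\Sigma$-front meets $T$, the following hold for all $\rho$ and $M$.*

*(a) For every $h\in\mathcal P(\Sigma,\rho,M)$ and every starting point, the output of Algorithm 1 contains a solution. The algorithm uses neither $\Sigma$ nor $T$. Its number of calls has a bound that is independent of $n$, polynomial in $M/\rho$ for fixed $m$, and $O(\rho^{-2m-1}\ln^m(2/\rho))$ for fixed $m$ and $M$.*

*(b) There is a penalty function $\varphi$ such that, for every $h\in\mathcal P(\Sigma,\rho,M)$, all local minimizers of $\varphi\circ h$ are solutions.*

**(II)** *If some $\Sigma$-front misses $T$, there are $\rho$, $M$ and $n_0$ such that, for every $n>n_0$, the class $\mathcal P(\Sigma,\rho,M)$ contains a finite family of $C^\infty$ problems in $n$ variables, all having solutions, with the following properties.*

*(a) A randomized algorithm that makes at most $N$ calls and solves each of them with probability at least $1/2$ has $N\ge2^{n-n_0-1}-1$.*

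*(b) For each of them and every continuous $\varphi$, some local minimizer of $\varphi\circ h$ is not a solution.*

*Moreover, deciding whether a solution exists is NP-hard for real-analytic problems in this class of the explicit form (6) below.*

The proof also shows that (I) holds exactly when all problems in all classes $\mathcal P(\Sigma,\rho,M)$ have solutions. Since the algorithm does not use $\Sigma$ or $T$, both may involve unknown quantities such as the optimal value of (P).

*Remark 1* For a right-hand side $b\in\mathbb R^{m-1}$, put

$$v_\Sigma(b)=\sup_{C\ \Sigma\text{-front}}\ \inf\{y_1\mid y\in C,\ (y_2,\dots,y_m)\le b\}.$$

By (I), a single run returns, for every $b$ with $v_\Sigma(b)$ finite, a point that is feasible for $b$ and has objective value at most $v_\Sigma(b)$. By (II), guaranteeing any smaller value that some $\Sigma$-front attains is exponentially hard. Thus $v_\Sigma$ is the best trade-off curve that $\Sigma$ makes efficiently accessible.

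## 3 Relations between Finite Filters and Smooth Problems

Fix $M\ge1$ and $\delta\in(0,1/7]$, and set

$$\gamma=\frac{\delta}{2mM},\qquad K=\frac{\ln(1/\gamma)}{\delta},\qquad \xi=\min\Big\{\frac\delta8,\frac{\sqrt\gamma}{9}\Big\}. \tag{1}$$

Then $1/K\le\delta$ and $(\ln m)/K\le\delta$.

**Definition 4** Let $Y\subset[-M,M]^m$ be finite. A pair $(y,\lambda)\in Y\times\Delta$ *supports* $Y$ if $\lambda\ge\gamma e$ and

$$\sum_k\lambda_k\exp(K(y'_k-y_k))\ge1\quad\text{for all }y'\in Y.$$

The set of supporting pairs is denoted by $S(Y)$.

The first lemma compares this inequality with a scalarization that has twice the exponent. A point that nearly satisfies the inequality and is nearly as good as $y$ for the scalarization must have almost the same value and multiplier as $(y,\lambda)$.

**Lemma 1** *Let $y,y'\in\mathbb R^m$, and let $\lambda,\mu\in\Delta$ be positive with $\lambda\ge\gamma e$ and $|\lambda_k/\mu_k-1|\le\xi$ for all $k$. Put $w_k=\exp(K(y'_k-y_k))$ and $\lambda'_k=\mu_kw_k^2/\sum_l\mu_lw_l^2$. If*

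$$\sum_k\lambda_kw_k\ge1-\xi^2\quad\text{and}\quad\sum_k\mu_kw_k^2\le1+\xi^2, \tag{2}$$

*then $\|(y',\lambda')-(y,\lambda)\|\le\delta$.*

*Proof* Write $\|v\|_\mu^2=\sum_k\mu_kv_k^2$ and $q_k=\lambda_k/\mu_k$. Since $\sum_k\mu_kq_k=1$, we have $\|q\|_\mu^2=1+\|q-e\|_\mu^2\le1+\xi^2$. By (2),

$$\|w-q\|_\mu^2=\|w\|_\mu^2-2\sum_k\lambda_kw_k+\|q\|_\mu^2\le4\xi^2,$$

so $\|w-e\|_\mu\le3\xi$. As $\mu_k\ge\gamma/2\ge36\xi^2$, this gives $|w_k-1|\le1/2$, and hence $\|y'-y\|\le1/K\le\delta$.

By the Cauchy–Schwarz inequality, $\sum_k\mu_k|w_k^2-1|\le3\xi(2+3\xi)\le7\xi$. Normalizing the vector $(\mu_kw_k^2)_k$ therefore changes it by at most $7\xi$ in the $\ell_1$-norm. Together with $\|\mu-\lambda\|_1\le\xi$, this gives $\|\lambda'-\lambda\|_1\le15\xi$. Both vectors lie in $\Delta$, so $\|\lambda'-\lambda\|\le15\xi/2\le\delta$. ∎

We use the reference points and smooth penalty functions

$$\mathcal R=\Big\{a\in\tfrac{\xi}{8K}\mathbb Z^m\ \Big|\ a_m=0,\ \|a\|\le3M\Big\},\qquad P_a(y)=\sum_k\exp(2K(y_k-a_k)). \tag{3}$$

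Note that $|\mathcal R|\le(49MK/\xi)^{m-1}$.

**Lemma 2** *Let $Y\subset[-M,M]^m$ be finite and nonempty. For every $a\in\mathcal R$, let $y^a\in Y+\mathbb R^m_+$ satisfy $P_a(y^a)\le(1+\xi^2)\min_YP_a$ and $(y^a,\nu_{P_a}(y^a))\in\Sigma_{7\delta}$. Then $S(Y)\subseteq\Sigma_{6\delta}$.*

*Proof* Let $(y,\lambda)\in S(Y)$ and put $a^*_k=y_k-y_m-\ln(\lambda_k/\lambda_m)/(2K)$. Then $\|a^*\|\le3M$ and $\nu_{P_{a^*}}(y)=\lambda$. Round $a^*$ towards zero to a point $a\in\mathcal R$, and let $\mu=\nu_{P_a}(y)$. Then $|\ln(\lambda_k/\mu_k)|\le\xi/2$, so $|\lambda_k/\mu_k-1|\le\xi$.

We apply Lemma 1 with $y'=y^a$. The first inequality in (2) holds because $(y,\lambda)$ supports $Y$ and $y^a\in Y+\mathbb R^m_+$. The second holds because its left-hand side is $P_a(y^a)/P_a(y)$. Since $\lambda'=\nu_{P_a}(y^a)$, the pair $(y,\lambda)$ lies within $\delta$ of $\Sigma_{7\delta}$. ∎

Next we realize finite sets by smooth problems. Each point is replaced by a smooth sheet, and additional variables select the lowest sheet. Simply rounding off the creases between sheets would create local solutions with new multipliers. We therefore make the transitions between sheets saddle points.

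A *second-order point* of a $C^2$ function on a box is a KKT point at which the Hessian, restricted to the coordinates that are not at their bounds, is positive semidefinite. Every local minimizer is a second-order point.

**Lemma 3** *Let $Y^0,Y^1\subset[-M,M]^m$ be finite, with $Y^0\neq\emptyset$. There are a box $Z$ and real-analytic maps $H:Z\to\mathbb R^m$ and $\beta:Z\to\mathbb R_+$ such that the maps $H_t=H+t\beta e$, $t\in[0,1]$, have the following properties.*

*(i) $H_t(Z)\subseteq Y^0+\mathbb R^m_+$ for $t\ge1/2$.*

*(ii) For every $y\in Y^1$ there is an $x\in Z$ with $H_0(x)\le y$.*

*(iii) Let $x$ be a second-order point of $\varphi\circ H_t$ for a smooth penalty function $\varphi$. If $t\notin(0,1/2)$ or $\beta(x)=0$, then $(H_t(x),\nu_\varphi(H_t(x)))$ lies within $5\delta$ of $S(Y^0)\cup S(Y^1)$.*

*Proof* *Construction.* Let $\ell(v)=K^{-1}\ln\sum_k\exp(Kv_k)$ and $\sigma=\nabla\ell\in\Delta$. With the logarithm taken componentwise,

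$$a+\ell(y-a)e=y-K^{-1}\ln\sigma(y-a)\ \ge\ y. \tag{4}$$

The matrix $A=(1-m\gamma)I+\gamma ee^T$ is symmetric and nonnegative, and $Ae=e$. It satisfies $\|Ay-y\|\le\delta$ for $\|y\|\le M$, and $A\lambda\ge\gamma e$ for $\lambda\in\Delta$.

Enumerate $Y^0$ and $Y^1$ as points $y^j$ with disjoint index sets $I_0$ and $I_1$. For $a\in[-2M,2M]^m$ and $t\in[0,1]$, put

$$\psi_j(a,t)=\begin{cases}\ell(y^j-a)+2\delta,&j\in I_0,\\ \ell(y^j-a)-2\delta+6Mt,&j\in I_1.\end{cases}$$

The values $\ell(y^j-a)$ differ by at most $2M$. Hence, for $t\ge1/2$, only indices in $I_0$ minimize $\psi_j(a,t)$.

Let $B\ge1$ bound all $|\psi_j|$, and let $0<\kappa\le\delta/(3B)$. On $Z=[-2M,2M]^m\times[0,1]^{I_0\cup I_1}$ define

$$\Psi(a,z,t)=\sum_jz_j\psi_j(a,t)+\frac B\kappa(e^Tz-1)^2+\kappa\sum_jz_j(1-z_j),$$

$$H_t(a,z)=Aa+\Psi(a,z,t)e.$$

This has the required form with $\beta=6M\sum_{j\in I_1}z_j$.

*The variables $z$.* Let $z$ be a second-order point of $\Psi(a,\cdot,t)$. We claim that some index $j$ satisfies

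$$\|z-e_j\|_1\le\kappa,\qquad\psi_j\le\min_i\psi_i+2\kappa,\qquad|\Psi-\psi_j|\le3B\kappa. \tag{5}$$

The partial derivatives are $\partial_i\Psi=\psi_i+\frac{2B}\kappa(e^Tz-1)+\kappa(1-2z_i)$. If $e^Tz>1+\kappa$, all of them are positive, which forces $z=0$. If $e^Tz<1-\kappa$, all are negative, which forces $z=e$. Both conclusions are contradictory, so $|e^Tz-1|\le\kappa$.

The second derivative along $e_i-e_l$, $i\ne l$, is $-4\kappa$. Hence at most one coordinate of $z$ is fractional, and the first inequality in (5) follows. For $i\ne j$ we have $z_i<1$ and $z_j>0$, so $\partial_j\Psi\le0\le\partial_i\Psi$. This gives the second inequality. The third follows from the first.

*Proof of (i) and (ii).* Applying (5) to a global minimizer in $z$ shows that $\Psi\ge\min_j\psi_j-\delta$ everywhere. For $t\ge1/2$, some $j\in I_0$ therefore satisfies, by (4),

$$H_t(a,z)\ge A\big(a+\ell(y^j-a)e\big)+\delta e\ge Ay^j+\delta e\ge y^j.$$

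For $j\in I_1$ we have $H_0(y^j,e_j)=Ay^j+(K^{-1}\ln m-2\delta)e\le y^j$.

*Proof of (iii).* We show that (iii) holds for all small $\kappa$. Otherwise there are counterexamples $(a,z,t,\varphi)$ along a sequence $\kappa\to0$. Write $\lambda=\nu_\varphi(H_t(a,z))$. For fixed $a$, the function $\varphi\circ H_t$ is a function of $\Psi$ with positive derivative. Thus $z$ is a second-order point of $\Psi(a,\cdot,t)$, and (5) applies. Pass to a subsequence along which $j$ is constant and $a,t,\lambda$ converge, and use the same letters for the limits. Then $z\to e_j$, and $j$ minimizes $\psi_j(a,t)$.

If $j\in I_1$, then $\beta>0$ along the sequence, so $t\notin(0,1/2)$, and the minimality of $j$ gives $t=0$. For both kinds of index, it follows that $\psi_j=\ell(y^j-a)\pm2\delta$ and that $y^j$ minimizes $\ell(\cdot-a)$ over its own set $Y^0$ or $Y^1$.

Put $\bar\sigma=\sigma(y^j-a)$ and $D=A\lambda-\bar\sigma$. Up to positive factors, the gradients of $\varphi\circ H_t$ with respect to $a$ converge to $D$. By the KKT conditions, $D_k<0$ implies $a_k=2M$, and $D_l>0$ implies $a_l=-2M$. Since $e^TD=0$, a nonzero $D$ has indices $k$ and $l$ of both kinds. But then

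$$\bar\sigma_k\le\bar\sigma_k/\bar\sigma_l\le\exp(-2KM)<\gamma\le(A\lambda)_k,$$

which contradicts $D_k<0$.

Hence $\bar\sigma=A\lambda\ge\gamma e$ and $\|\lambda-\bar\sigma\|\le\delta$. The minimality of $\ell(y^j-a)$ now says that $(y^j,\bar\sigma)$ supports its set. By (4), the outcomes converge to $A(y^j-K^{-1}\ln\bar\sigma)\pm2\delta e$. This point lies within $4\delta$ of $y^j$, because $-K^{-1}\ln\bar\sigma\in[0,\delta]^m$. That contradicts the choice of the sequence. ∎

**Lemma 4** *If $Y\subset[-M,M]^m$ is finite and nonempty and $S(Y)\subseteq\Sigma_{6\delta}$, then $Y+\mathbb R^m_+$ contains a $\Sigma$-front. In case (I) of Theorem 1, $Y$ therefore meets $T$.*

*Proof* Apply Lemma 3 with $Y^0=Y$ and $Y^1=\emptyset$. By (iii), all local trade-offs of $H_1$ lie in $\Sigma_\delta$, so $H_1(Z)$ is a $\Sigma$-front. By (i), it lies in $Y+\mathbb R^m_+$. The last claim follows from $T-\mathbb R^m_+\subseteq T$. ∎

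## 4 Multiobjective Counterpart Filter Algorithm

### 4.1 The Algorithm

The algorithm repeats the local solve for a reference point whenever the filter offers a sufficiently better starting point.

---

**Algorithm 1** Filtering without branching

**INPUT:** $h$, $x^0\in X$, $\rho$, $M$
**OUTPUT:** a list $\mathcal L\subset X$

1. Set $\delta=\rho/7$, and define $\xi$, $\mathcal R$ and $P_a$ by (1) and (3).
2. Set $\mathcal L\leftarrow\{x^0\}$ and $V_a\leftarrow\infty$ for all $a\in\mathcal R$.
3. **while** there are $a\in\mathcal R$ and $x\in\mathcal L$ with $(1+\xi^2)P_a(h(x))<V_a$ **do**
4. $\quad$ Run the local solver for $P_a$ from $x$, and call the result $x^a$.
5. $\quad$ Set $V_a\leftarrow P_a(h(x^a))$.
6. $\quad$ Unless $h(x')\le h(x^a)$ for some $x'\in\mathcal L$, add $x^a$ to $\mathcal L$ and delete the entries it dominates.
7. **end while**

---

*Proof of Theorem 1(I)(a)* Every call for $a$ after the first divides $V_a$ by more than $1+\xi^2$. The values of $P_a$ on $[-M,M]^m$ differ by a factor of at most $\exp(4KM)$. Hence there are at most $1+4KM/\ln(1+\xi^2)\le9KM/\xi^2$ calls for each $a$, and at most

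$$\xi^{-1}(49MK/\xi)^m$$

calls in total. By (1), this gives the stated bounds.

At termination let $Y=h(\mathcal L)$ and $y^a=h(x^a)$. The set $h(\mathcal L)+\mathbb R^m_+$ never shrinks, so $y^a\in Y+\mathbb R^m_+$. The stopping rule gives $P_a(y^a)\le(1+\xi^2)\min_YP_a$. The pair $(y^a,\nu_{P_a}(y^a))$ is a local trade-off, so it lies in $\Sigma_{7\delta}$. By Lemmas 2 and 4, $Y$ meets $T$. ∎

### 4.2 Existence of a Penalty Function

*Proof of Theorem 1(I)(b)* Let $\delta=\rho/7$. Choose a finite grid in $[-M,M]^m$ such that every $y$ in this cube has a grid point $\hat y$ with $y\le\hat y\le y+(\xi^2/K)e$. Let $Y_1$ be the set of grid points outside $T$, and let $J=|Y_1|$. If $J=0$, the cube lies in $T$ and there is nothing to prove.

We remove the points of $Y_1$ one at a time. By Lemma 4, a nonempty set $Y_j\subseteq Y_1$ has a supporting pair $(y^j,\lambda^j)\notin\Sigma_{6\delta}$. Put $Y_{j+1}=Y_j\setminus\{y^j\}$. Choose a positive integer $s$ with $(1+\xi^2)^s\ge J$, and define

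$$Q_j(y)=\sum_k\lambda^j_k\exp(2K(y_k-y^j_k)),\qquad\varphi=\min_{1\le j\le J}\,(j+Q_j^s).$$

Suppose that $h\in\mathcal P(\Sigma,\rho,M)$ and that $x$ is a local minimizer of $\varphi\circ h$ with $y=h(x)\notin T$. Then $\hat y\notin T$, so $\hat y=y^i$ for some $i$. Since $Q_i(y)\le1$, we have $\varphi(y)\le i+1$.

Let $j$ attain the minimum in $\varphi(y)$. Then $j\le i$ and $Q_j(y)^s\le J$, so $Q_j(y)\le1+\xi^2$. Since $y^i\in Y_j$ and $(y^j,\lambda^j)$ supports $Y_j$, we also have

$$\sum_k\lambda^j_k\exp(K(y_k-y^j_k))\ge\exp(-\xi^2)\ge1-\xi^2.$$

By Lemma 1 with $\mu=\lambda=\lambda^j$, the pair $(y,\nu_{Q_j}(y))$ lies within $\delta$ of $(y^j,\lambda^j)$, and hence outside $\Sigma_{7\delta}$. On the other hand, $x$ is a local minimizer of the active piece $(j+Q_j^s)\circ h$. So this pair is a local trade-off of $h$, a contradiction. ∎

### 4.3 The Hard Case

*Proof of Theorem 1(II)* Let $C^0$ and $C^1$ be $\Sigma$-fronts that miss and meet $T$, respectively. Choose $\delta$ and $M$ so that both lie in $[-M,M]^m$ and satisfy Definition 3 with margin $7\delta$. Let $Y^i$ consist of one minimizer of $P_a$ over $C^i$ for each $a\in\mathcal R$, and add a point of $C^1\cap T$ to $Y^1$. By Lemma 2, $S(Y^0)\cup S(Y^1)\subseteq\Sigma_{6\delta}$.

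Take $Z$, $H$ and $\beta$ from Lemma 3, and let $n_0=\dim Z$ and $d=n-n_0$. For a smooth function $\theta:[0,1]^d\to[0,1]$ with no local minimum value in $(0,1/2)$, define

$$h^\theta(x,w)=H(x)+\theta(w)\beta(x)e. \tag{6}$$

Let $(x,w)$ be a local minimizer of $\varphi\circ h^\theta$ for a smooth penalty function $\varphi$. Then $x$ is a local minimizer of $\varphi\circ H_{\theta(w)}$. Moreover, either $\beta(x)=0$ or $w$ is a local minimizer of $\theta$. By Lemma 3(iii), $h^\theta\in\mathcal P(\Sigma,\delta,M')$, where $M'\ge1$ bounds all $\|H_t\|$. This is the class in the theorem. By Lemma 3(i) and (ii), every solution has $\theta(w)<1/2$, and a solution exists if $\theta$ has a zero.

*Proof of (a) and (b).* Fix a smooth function $\zeta$ with $\zeta=0$ on $[0,\frac1{10}]$, $\zeta=1$ on $[\frac15,\infty)$, and $\zeta'>0$ in between. For $v\in\{\frac14,\frac34\}^d$ put

$$\theta_v(w)=\zeta(\|w-v\|_2). \tag{7}$$

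The closed Euclidean balls $B_v$ of radius $1/5$ around the points $v$ are disjoint. Each $h^{\theta_v}$ has solutions, and they all satisfy $w\in B_v$.

If $w\notin B_v$ and $x$ minimizes $\varphi\circ H_1$ over $Z$, then $(x,w)$ is a local minimizer of $\varphi\circ h^{\theta_v}$. This proves (b). It also shows that, for a start with $w\notin B_v$, the solver may keep $w$ and return such an $x$, chosen independently of $v$.

Fix the random choices of an algorithm, and run it with these answers for $\theta\equiv1$. Its calls and its output involve at most $N+1$ points $w$. If $B_v$ contains none of them, the run on $h^{\theta_v}$ is the same and fails. The success probability, averaged over $v$, is therefore at most $(N+1)2^{-d}$. This proves (a).

*NP-hardness.* Given a 3-CNF formula in $d$ variables, let $U$ be the multilinear extension of the number of violated clauses, and let $\theta=U/(1+U)$. Consider a local minimizer of $U$ and the face of the cube that contains it in its relative interior. On this face $U$ is a harmonic polynomial with an interior local minimum, so it is constant. All local minimum values of $U$ are therefore integers, and $\theta$ is admissible in (6).

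If the formula is satisfiable, then $\theta$ has a zero. Otherwise $\theta\ge1/2$ everywhere. Thus $h^\theta$ has a solution if and only if the formula is satisfiable. The maps $H$ and $\beta$ are fixed, and the rational function $\theta$ can be written down in polynomial time. ∎

## 5 Extensions: Evaluations, Many Constraints, and Higher Order

### 5.1 Counting Derivative Evaluations

Exact local minimization is an idealization. For smooth data, the dichotomy also holds if the condition is imposed on approximate second-order points and derivative evaluations are counted.

Parametrize the box by $\pi(u)_i=c_i+r_i\sin u_i$, where $c$ is its center and the $r_i$ are its half-widths. Put $\hat h=h\circ\pi$. Call $u$ *$\tau$-stationary* for $F$ if $\|\nabla F(u)\|_2\le\tau$ and $\nabla^2F(u)\succeq-\sqrt\tau I$. With the parameters of Algorithm 1, let $p_a=(2K)^{-1}\ln P_a$.

For $L\ge1$ and $\tau\in(0,1]$, let $\mathcal P(\Sigma,\rho,M,L,\tau)$ consist of the $C^3$ problems with $\|h\|\le M$ such that:

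- the derivatives of orders 1 to 3 of each component of $\hat h$ have Euclidean operator norm at most $L$;
- $(\hat h(u),\nu_{p_a}(\hat h(u)))\in\Sigma_\rho$ whenever $a\in\mathcal R$ and $u$ is $\tau$-stationary for $p_a\circ\hat h$.

**Theorem 2** *In case (I), a solution of any $h\in\mathcal P(\Sigma,\rho,M,L,\tau)$ can be found with a number of evaluations of $h$, $Dh$ and $D^2h$ that is bounded independently of $n$ and, for fixed $m$, polynomially in $M$, $L$, $1/\rho$ and $1/\tau$. In case (II), the hard problems given by (6) and (7) lie in one such class, with parameters independent of $n$.*

*Proof* We use the following consequence of [10, Theorem 1]. If $F$ has a $\Lambda$-Lipschitz Hessian with $\Lambda\ge1$, then cubic regularization started at $u^0$ finds a $\tau$-stationary point $u$ with $F(u)\le F(u^0)$ in $O(1+\Lambda^2(F(u^0)-\inf F)\tau^{-3/2})$ iterations.

For $F=p_a\circ\hat h$, the chain rule gives $\Lambda=O(K^2L^3)$, and $F(u^0)-\inf F\le2M$. Use this method in line 4 of Algorithm 1. The proof in Section 4.1 needs only descent and that the returned pairs lie in $\Sigma_\rho$, so it applies unchanged.

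In case (II), take the margin $\delta/2$ and the bound $M'$, with $\delta$ and $M'$ from Section 4.3. The operator norms of the derivatives of $\pi$ and of the radial functions $\theta_v$ are bounded independently of $d$. This provides $L$.

Suppose that no $\tau$ works for all $d$ and $v$. Then there are $\tau$-stationary points $u=(u',u'')$, with $\tau\to0$, whose pairs lie outside $\Sigma_{\delta/2}$. Here $u'$ parametrizes $Z$. Along a subsequence, $a$ is fixed, $u'$ converges modulo the period, and $t=\theta_v(\pi(u''))$ converges.

In the limit, $u'$ is $0$-stationary for $p_a\circ H_t\circ\pi$. By the chain rule, $x=\pi(u')$ is a second-order point of $p_a\circ H_t$ on $Z$. The sign conditions at the bounds come from the diagonal of the Hessian.

The gradient with respect to $u''$ is $\beta\,\nabla(\theta_v\circ\pi)$. Whenever $\pi(u'')\in B_v$, all $|\cos u''_i|$ exceed $0.4$. If the limit $t$ lies in $(0,1)$, the norm of $\nabla(\theta_v\circ\pi)$ therefore stays bounded away from zero, which forces $\beta(x)=0$. By Lemma 3(iii), the limiting pair lies in $\Sigma_\delta$, a contradiction. ∎

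### 5.2 Dependence on the Number of Constraints

For fixed $M$, the biobjective counterpart needs $O(\rho^{-5}\ln^2(2/\rho))$ calls. For the full counterpart the exponent grows linearly in $r$. This growth cannot be avoided by an algorithm that is not told $\Sigma$.

**Theorem 3** *Let $m=r+1$ be fixed and $T=-\mathbb R^m_+$. Consider a randomized algorithm that is not told $\Sigma$ and, for every $\Sigma$ in case (I), solves each problem in $\mathcal P(\Sigma,\rho,6)$ with probability at least $1/2$. It needs $\Omega(\rho^{-r})$ calls in the worst case as $\rho\to0$.*

*Proof* Let $X=[-1,1]^r$, $c=m^{-2}$ and $s=10\sqrt r\rho/c$. Let $v$ range over a grid of spacing $s$ in $[-\frac12,\frac12]^r$ with at least $s^{-r}$ points. Define

$$\psi(x)=2-\frac{e^Tx}m+\frac c2\|x\|_2^2,\qquad\psi_v(x)=\psi(x)-6+6\zeta(\|x-v\|_2/s),$$

and $h_v(x)=(0,x)+\psi_v(x)e$. Then $\|h_v\|\le6$.

Let $\bar\lambda$ denote the last $r$ coordinates of $\lambda$, and let $\lambda^v\in\Delta$ be the positive vector with $\bar\lambda^v=e/m-cv$. The condition $\Sigma^v=\{(y,\lambda)\mid y<0\text{ or }\lambda\ne\lambda^v\}$ is in case (I), because a minimizer of $y\mapsto y^T\lambda^v$ over a $\Sigma^v$-front must be negative.

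Let $(h_v(x),\lambda)$ be a local trade-off arising at $x$. If $\|x-v\|_2\le s/10$, then $h_v(x)\le-e$. Otherwise we use

$$(\nabla\psi_v(x)+\bar\lambda)^T(x-v)\le0,\qquad(\nabla\psi_v(x)+\bar\lambda^v)^T(x-v)\ge c\|x-v\|_2^2.$$

The first inequality is the optimality condition, and the second follows from $\nabla\psi+\bar\lambda^v=c(x-v)$ and $\zeta'\ge0$. Together they give $\|\lambda-\lambda^v\|\ge c\|x-v\|_2/\sqrt r\ge\rho$. Hence $h_v\in\mathcal P(\Sigma^v,\rho,6)$.

Outside the closed ball of radius $s/5$ around $v$, the problem $h_v$ equals $h=(0,x)+\psi e$, which has no solution. These balls are disjoint. The solver may return a fixed global minimizer of $\varphi\circ h$ whenever both this point and the start lie outside the ball. Counting as in Section 4.3 gives $2N+1\ge s^{-r}/2$. ∎

### 5.3 Conditions of Higher Order

Some conditions also involve curvature. An example is that all penalty functions which are $C^2$-close to a given Lagrangian have only good local minimizers. For such conditions we obtain a qualitative dichotomy, without a polynomial bound and with Lipschitz instead of smooth hard instances.

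Let $\mathcal J$ be a closed set of jets $(y,D\varphi(y),\dots,D^q\varphi(y))$ of a fixed order $q\ge1$. A problem $h$ *obeys* $\mathcal J$ if the jet of $\varphi$ at $h(x)$ lies in $\mathcal J$ whenever $\varphi$ is a smooth penalty function and $x$ is a local minimizer of $\varphi\circ h$.

**Theorem 4** *Let $T$ be an open target, and suppose that some problem obeying $\mathcal J$ has a solution. If all such problems have solutions, then for each $M$ a filter algorithm solves all of them with $\|h\|\le M$, using a number of calls bounded independently of $h$ and $n$. Otherwise the lower bound of Theorem 1(II)(a) holds for uniformly bounded and uniformly Lipschitz problems that obey $\mathcal J$ and have solutions.*

*Proof* Call a nonempty compact set $C$ a *$\mathcal J$-front* if every smooth penalty function has its jet in $\mathcal J$ at each of its minimizers over $C$. The image of a problem obeying $\mathcal J$ is a $\mathcal J$-front. Conversely, for a $\mathcal J$-front $C\subseteq[-M,M]^m$ put

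$$\psi_C(a)=\min_{y\in C}\max_k(y_k-a_k),\qquad E_C(a)=a+\psi_C(a)e,\qquad a\in[-2M,2M]^m.$$

The image of $E_C$ lies in $C+\mathbb R^m_+$.

*The problem $E_C$ obeys $\mathcal J$.* Let $a$ be a local minimizer of $\varphi\circ E_C$, and let $p=E_C(a)$. If $y\in C$ and $y\le p$, then $E_C((1-s)a+sy)\le(1-s)p+sy$ for $s\in[0,1]$, which forces $y=p$. So $p$ is a nondominated point of $C$.

The coordinates of $a$ then differ by at most $2M$. Hence, for $y\in C$ near $p$, one of the points $a'=a+y-p\pm\|y-p\|e$ lies in the box, and $E_C(a')\le y$. Thus $p$ minimizes $\varphi$ locally on $C$. Since $p$ is nondominated and $C$ is compact, $p$ minimizes $\varphi$ on $\{y\in C\mid y\le p+2\varepsilon e\}$ for some $\varepsilon>0$.

Let $\chi$ be smooth, nondecreasing and zero exactly on $(-\infty,0]$. For large $\Lambda$, the point $p$ minimizes $\varphi(y)+\Lambda\sum_k\chi(y_k-p_k-\varepsilon)$ over all of $C$. This function has the same jet at $p$ as $\varphi$, so that jet lies in $\mathcal J$.

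*The hard case.* Let the $\mathcal J$-fronts $C^0,C^1\subseteq[-M,M]^m$ miss and meet $T$, respectively. Put

$$h_v(a,w)=a+\min\{\psi_{C^0}(a),\ \psi_{C^1}(a)+6M\theta_v(w)\}\,e.$$

Let $(a,w)$ be a local minimizer of $\varphi\circ h_v$. If the first term attains the minimum, then $a$ is a local minimizer of $\varphi\circ E_{C^0}$. Otherwise $w$ is a local minimizer of $\theta_v$ with value below $1/2$. Then $\theta_v(w)=0$, and $a$ is a local minimizer of $\varphi\circ E_{C^1}$. So $h_v$ obeys $\mathcal J$. It has solutions, and it equals $E_{C^0}$ for $w\notin B_v$. The counting argument of Section 4.3 applies.

*The tractable case.* Choose smooth penalty functions $\varphi_1,\varphi_2,\dots$ that are dense among all of them in $C^q([-M,M]^m)$. Run Algorithm 1 with $\varphi_1,\dots,\varphi_N$ in place of the $P_a$, and with the test $\varphi_i(h(x))+1/N<V_i$. The number of calls is bounded independently of $h$ and $n$.

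Suppose that for every $N$ some run fails, with final outcomes $Y_N$. A subsequence of the $Y_N$ converges in the Hausdorff metric to a compact set $C$, which misses the open set $T$.

Let $y$ be the unique minimizer over $C$ of a smooth penalty function $\varphi$, and choose $i_N\le N$ with $\varphi_{i_N}\to\varphi$. The last outcome returned for $\varphi_{i_N}$ lies in $Y_N+\mathbb R^m_+$ and has value at most $\min_{Y_N}\varphi_{i_N}+1/N$. These outcomes therefore converge to $y$. Since $\mathcal J$ is closed, it contains the jet of $\varphi$ at $y$.

A nonunique minimizer $y$ is handled by adding a small multiple of a compactly supported smooth function that equals $\|\cdot-y\|_2^2$ on the cube, and letting the multiple tend to zero. So $C$ is a $\mathcal J$-front. Then $E_C$ obeys $\mathcal J$ and has no solution, a contradiction. ∎

## 6 Examples

Theorem 1 reduces a question about algorithms in $n$ variables to a question about compact sets in $\mathbb R^m$. We decide this question in three settings.

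### 6.1 Hidden Convexity

Let $T=\{y\mid y\le b\}$ and $\Sigma=\{(y,\lambda)\mid\lambda^T(y-b)<0\}$. If a compact set $C$ misses $T$, then $\max_k(y_k-b_k)\ge\eta>0$ on $C$. For $\varphi(y)=\sum_k\exp(s(y_k-b_k))$ with large $s$, this gives

$$\nu_\varphi(y)^T(y-b)\ge\eta-(\ln m)/s>0\quad\text{on }C.$$

So $C$ is not a $\Sigma$-front, and case (I) holds.

Suppose that the components of $h$ become convex under one common homeomorphism of $X$ onto a convex set, and that $h(\bar x)<b$ for some $\bar x$. Moving towards $\bar x$ in the convex coordinates shows that all local trade-offs satisfy $\lambda^Ty\le\lambda^Th(\bar x)$. They therefore lie in a compact subset of $\Sigma$. Thus hidden convexity, as studied in [2], falls under case (I) when the target is attained strictly.

### 6.2 Repairing One Constraint at a Time

From now on $T=-\mathbb R^m_+$, where a bound on the objective is treated as one of the constraints. Let $\Gamma$ be an $m\times m$ matrix with zero diagonal and positive off-diagonal entries.

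Suppose that $h$ is $C^1$ and that, wherever $h_k\ge0$, some feasible direction $d$ satisfies $\nabla h_k^Td\le-1$ and $\nabla h_j^Td<\Gamma_{kj}$ for $j\ne k$. In words, each constraint can be repaired with limited damage to the others. By the first-order conditions, the local trade-offs lie in a compact subset of

$$\Sigma_\Gamma=\{(y,\lambda)\mid\text{for every }k:\ y_k<0\ \text{ or }\ \lambda_k<(\Gamma\lambda)_k\}.$$

**Corollary 1** *The condition $\Sigma_\Gamma$ is in case (I) if the spectral radius of $\Gamma$ is at most $1$, and in case (II) otherwise.*

*Proof* The front $\{-e\}$ meets $T$. Let $p\in\Delta$ be the positive Perron vector of $\Gamma$. If the spectral radius is at most $1$, then $\Gamma p\le p$. A minimizer of $p^Ty$ over a $\Sigma_\Gamma$-front must then satisfy $y<0$.

Otherwise $\Gamma p>p$. The simplex $C=\{y\ge-e\mid p^Ty=1\}$ misses $T$. At a minimizer over $C$, the first-order condition reads $\lambda=sp+\eta$, where $\eta\ge0$ and $\eta_k=0$ unless $y_k=-1$. The pairs in $C\times\Delta$ that satisfy this condition form a compact set. For each of them $s\ge0$, because some $y_k$ is positive. Whenever $y_k\ge0$, we have

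$$(\Gamma\lambda-\lambda)_k=s(\Gamma p-p)_k+(\Gamma\eta)_k>0,$$

since $s>0$ or $\eta\neq0$. So $C$ is a $\Sigma_\Gamma$-front. ∎

### 6.3 Multiplier Rules

A *multiplier rule* is a real-analytic map $p:\mathbb R^m\to\Delta$ with positive components. It may describe how multipliers are chosen from the current violations, or the rates at which a decision maker trades objective against constraints. Suppose we know that all local solutions which follow the rule are acceptable. This is the condition

$$\Sigma_p=\{(y,\lambda)\mid y<0\ \text{ or }\ \lambda\ne p(y)\}.$$

**Corollary 2** *Let $\omega=\sum_kp_k\,dy_k$. The condition $\Sigma_p$ is in case (I) if $\omega\wedge d\omega\equiv0$, and in case (II) otherwise. In particular, for $m=2$ it is always in case (I).*

*Proof* Again $\{-e\}$ is a front that meets $T$. In the coordinates $y=(u,0)+te$, we have $\omega=dt+\sum_{k<m}p_k\,du_k$.

If $\omega\wedge d\omega\equiv0$, the system $\partial t/\partial u_k=-p_k$ is integrable by the Frobenius theorem. Its solutions are defined on all of $\mathbb R^{m-1}$ because $p$ is bounded. Let $\varphi(y)$ be the value at $u=0$ of the solution through $y$. Then $\varphi$ is a smooth penalty function with $\nu_\varphi=p$, so its minimizers over a $\Sigma_p$-front are negative.

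Otherwise, by analyticity, $\omega\wedge d\omega\ne0$ at some point outside $T$. Near this point, $\omega$ restricts to a contact form on a suitable three-dimensional affine subspace. By Darboux's theorem, it equals $ds_3+s_1\,ds_2-s_2\,ds_1$ in local coordinates. Let $C$ be a small circle $s_1^2+s_2^2=\varepsilon^2$, $s_3=0$. It misses $T$, and $\omega$ does not vanish on its tangents.

At a minimizer over $C$, the vector $\lambda$ is orthogonal to the tangent, so $\lambda\ne p(y)$. The pairs with this orthogonality form a compact set. Hence $C$ is a $\Sigma_p$-front. ∎

The curves in this proof are the Ville cycles of utility theory [4], where they obstruct the existence of a utility function. By Theorem 1, they also rule out every subexponential algorithm for the class. The corollary separates the two counterparts of (P). Every multiplier rule gives a tractable condition for the biobjective counterpart, whereas only the integrable rules do so for the full counterpart with $r\ge2$.

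## 7 Conclusions

For open conditions on local trade-offs that hold with a margin, and for a fixed number of criteria, the complexity of finding good feasible solutions is decided in the image space of the multiobjective counterpart. If the condition forces a solution to exist, a filter finds one without branching, and a penalty function without spurious local minimizers exists. If the condition allows solutions without forcing them, no method avoids exponential cost.

Two questions remain open. For the full counterpart, the best exponent of $1/\rho$ lies between $r$ and $2r+3$, up to logarithms, and we have not determined it. We also do not know a classification of conditions that restrict all Fritz John points, including saddle points.
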